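# The Structure of Fully Decomposable Causal Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman and Breese (1994) distinguished interactions that can be evaluated one cause at a time, in every order, from those built from a single commutative and associative operator. We call the latter *gates*. We determine how the two notions are related when the causes have finitely many states, the combination function is deterministic, and the intermediate variables may be chosen freely. If $w$ intermediate states suffice in every order, then the interaction is a function of at most $3w-2$ gates with at most $w$ states each, whatever the number of causes. The worst-case size of a single gate is $2^{\Theta(w)}$. After at most $3w-3$ causes are set aside, one gate with $2^{w-1}$ states suffices. This number is exactly optimal, even if we allow independent noise, a bounded probability of error, and any fixed number of causes to be set aside. The method also gives the optimal order of the exponent in Szegedy's theorem on functions of bounded communication complexity.

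## 1 Introduction

The table that relates an effect to its $n$ causes in a belief network has size exponential in $n$. Models of causal independence avoid this table. Each cause passes through its own noisy mechanism, and a deterministic function $f$ combines the results. When $f$ can be evaluated one input at a time with a small intermediate variable, a chain can replace the large node.

Heckerman and Breese (1994), building on Heckerman (1993), called an interaction *fully decomposable* if such a chain exists for every ordering of the causes. The functions in the chain may vary with the position and with the ordering. They also singled out the interactions that use one commutative and associative operator throughout, and observed that the useful examples, such as the noisy-or and the noisy-adder, are of this kind. Later inference algorithms took such an operator as the definition of causal independence (Zhang and Poole, 1996). We ask how much that definition leaves out.

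The closest earlier result comes from complexity theory. Szegedy (1993) proved that Boolean functions with bounded communication complexity under all partitions of the inputs are computed over a commutative monoid of bounded size. For binary variables, therefore, the existence of some operator of size independent of $n$ is known. Feldman et al. (2010) converted sequential computations into mergeable ones for symmetric functions, and Ramya and Tengse (2022) studied a linear version of the question.

In this paper, we show that operators no larger than the original chains suffice, provided that we use several side by side. A fully decomposable interaction with $w$ states is a function of at most $3w-2$ operators with at most $w$ states each (Section 4). We then find the cost of insisting on one operator. It lies between $2^{w-1}$ and $w\,8^{w-1}$ states, and it is exactly $2^{w-1}$ if $3w-3$ causes may be treated separately (Section 5). Finally, we show that communication complexity $k$ corresponds in Szegedy's theorem to monoids of worst-case size $2^{\Theta(2^k)}$ (Section 6). To our knowledge, the representation by small operators and these matching bounds are new.

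## 2 Definition of Full Decomposability

Let $X_1,\ldots,X_n$ be nonempty finite sets, and let $f$ be a function on their product. For $A\subseteq[n]=\{1,\ldots,n\}$, write $X_A=\prod_{i\in A}X_i$. We call the inputs $x_i$ causes. In a noisy model they are the outputs of the causal mechanisms. Our representations hold for every $x$, so they hold for any distribution of the noise.

A *nested decomposition* of $f$ for an ordering $\sigma$ consists of a constant $s_0$ and functions $f_{\sigma i}$ such that

$$s_i=f_{\sigma i}(x_{\sigma(i)},s_{i-1}),\qquad s_n=f(x).$$

We say that $f$ is *fully decomposable with $w$ states* if every ordering has a nested decomposition in which each $s_i$ takes at most $w$ values.

Heckerman and Breese also give the $s_i$ a temporal meaning, from which they derive an identity element common to all the $f_{\sigma i}$. We impose no such condition. Our upper bounds therefore cover their finite-state models, whereas our lower bounds concern nested decompositions in general.

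Call $x_A$ and $x'_A$ *equivalent* if $f(x_A,y)=f(x'_A,y)$ for every assignment $y$ to the other causes. Let $Z_A$ be the set of equivalence classes, and let $N(A)=|Z_A|$. For disjoint $A$ and $B$, the classes of $x_A$ and $x_B$ determine the class of $(x_A,x_B)$. It follows that $f$ is fully decomposable with $w$ states if and only if

$$N(A)\le w\quad\text{for all }A\subseteq[n]. \tag{1}$$

Indeed, in an ordering that begins with $A$, the variable $s_{|A|}$ must separate the classes in $Z_A$. Conversely, the classes of the initial segments can serve as the $s_i$.

A *gate* consists of a finite commutative monoid $M$ and maps $\varphi_i:X_i\to M$. Its *output* is $\prod_i\varphi_i(x_i)$, and its number of *states* is $|M|$. Or, max, and addition with saturation are examples. A gate can ignore cause $i$ by sending all of $X_i$ to the identity.

## 3 A Linear Representation

In this section, we represent all but a few causes by commuting linear maps. Obtaining such maps from a rank that has stopped growing is the idea behind flat extensions of moment matrices (Curto and Fialkow, 1996). Draisma and Kuttler (2014) use a related stabilization for tensors of bounded flattening rank.

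**Lemma 1** *Let $K$ be an infinite field, let $V$ be a $K$-vector space of dimension $m\ge1$, and let $F:X_U\to V$ have values that span $V$. For $D\subseteq U$, let $\rho(D)$ be the dimension of the span of the $V$-valued functions $F(x_D,\cdot)$. Suppose that $\rho(U\setminus\{j\})\le m$ for all $j\in U$, and that $\rho(D)\le r$ for all $D$.*

*Then there are a partition $U=A\cup T$, linear maps $a_j(b):V\to V$ and scalars $t_{jb}$ for $j\in T$ and $b\in X_j$, and vectors $u(x_A)$ that span $V$, such that*

$$F(x_A,x_T)=a(x_T)\,u(x_A),\qquad\text{where } a(x_T)=\prod_{j\in T}a_j(x_j), \tag{2}$$

$$\sum_{b\in X_j}t_{jb}\,a_j(b)=I\qquad\text{for all }j\in T. \tag{3}$$

*The maps $a_j(b)$ and $I$ generate a commutative algebra $R$ of dimension $d\le r$, and $|A|+d\le m-1+r$.*

**Proof:** Identify each $b\in X_j$ with a basis vector of $K^{X_j}$, and extend $F$ multilinearly.

*Step 1: a small spanning set of causes.* For $D\subseteq U$ and $t\in\prod_{j\in U\setminus D}K^{X_j}$, let $W_D(t)$ be the span of the vectors $F(x_D,t)$. Let $\delta(D)=\max_t\dim W_D(t)$. Then $\delta$ is nondecreasing and $\delta(\emptyset)=1$. We claim that if no single addition to $D$ increases $\delta$, then $\delta(D)=m$.

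The points $t$ that attain $\delta(D)$ form a nonempty Zariski-open set $\Omega$. Let $t\in\Omega$, and let $t'$ differ from $t$ only in coordinate $j$. Both $W_D(t)$ and $W_D(t')$ lie in the space $W_{D\cup\{j\}}$ defined by their common coordinates. That space has dimension at most $\delta(D)$, so $W_D(t')\subseteq W_D(t)$.

Now fix $t\in\Omega$, and pass from $t$ to an arbitrary $t'$ by changing the coordinates one at a time in a fixed order. The points $t'$ for which this path stays in $\Omega$ form a Zariski-open set that contains $t$. For all of them, $W_D(t')\subseteq W_D(t)$. This inclusion is a system of polynomial equations in $t'$, and $K$ is infinite, so it holds for every $t'$. Hence $W_D(t)=V$, which proves the claim.

Adding causes one at a time, we obtain a set $A_0$ with $|A_0|\le m-1$ and a point $t$ such that the vectors $v(x_{A_0})=F(x_{A_0},t)$ span $V$. Put $T_0=U\setminus A_0$, and let $t_{jb}$ be the coordinates of $t_j$.

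*Step 2: the linear maps.* For $j\in T_0$, let $V_j\subseteq V^{X_j}$ be the span of the tuples $\big(F(x_{U\setminus\{j\}},b)\big)_{b\in X_j}$. By assumption, $\dim V_j\le m$. For $z\in K^{X_j}$, define

$$L_j(z):V_j\to V,\qquad (\xi_b)_b\mapsto\sum_b z_b\,\xi_b .$$

The image of $L_j(t_j)$ contains every $v(x_{A_0})$. Thus $L_j(t_j)$ is onto, and hence bijective. Put

$$a_j(b)=L_j(b)\,L_j(t_j)^{-1}. \tag{4}$$

Equation 3 is immediate. Moreover, $a_j(b)F(y,t_j)=F(y,b)$ for all values $y$ of the other multilinear arguments. We can therefore replace the $t_j$ by actual states in any order. Since the $v(x_{A_0})$ span $V$, maps that belong to different causes commute, and

$$F(x_{A_0},x_{T_0})=\prod_{j\in T_0}a_j(x_j)\;v(x_{A_0}). \tag{5}$$

*Step 3: commutativity within a cause.* For $T\subseteq T_0$, let $R(T)$ be the span of the products $\prod_{j\in T}a_j(x_j)$. By Equation 3, $R(T)$ contains $I$ and is nondecreasing in $T$. A linear map is determined by its values on the $v(x_{A_0})$, so Equation 5 gives $\dim R(T_0)=\rho(T_0)\le r$.

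Starting from $T=T_0$, delete a cause whenever doing so makes $R(T)$ smaller. Let $T$ be the final set, and put $R=R(T)$ and $d=\dim R$. Then $|T_0\setminus T|+d\le r$. For $j\in T$ we have $R=R(T\setminus\{j\})$. Consequently, $a_j(b)$ commutes with all of $R$, and $a_j(b)R\subseteq R$. Thus $R$ is the commutative algebra generated by these maps.

Finally, put $A=U\setminus T$ and $u(x_A)=\prod_{j\in T_0\setminus T}a_j(x_j)\,v(x_{A_0})$. These vectors span $V$ by Equation 3. $\square$

## 4 A Representation by Gates

The maps in Lemma 1 may generate an infinite monoid, so they do not yet form a gate. To obtain gates, we split $V$ into components in each of which every cause has an "off" state. We then show that each component has a basis on which the causes act as deterministic transitions.

**Theorem 1** *Let $f$ be fully decomposable with $w$ states. There are a set $S\subseteq[n]$ and an integer $d$, with $1\le d\le w$ and $|S|+d\le 3w-2$, such that*

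*(a) $f$ is a function of $x_S$ and the outputs of at most $d$ gates, each with at most $w$ states;*

*(b) $f$ is a function of $x_S$ and the output of one gate with at most $2^{d-1}$ states.*

*In particular, $f$ is a function of the outputs of at most $3w-2$ gates, each with at most $w$ states.*

**Proof:** *Step 1: applying Lemma 1.* Starting from $U=[n]$, delete a cause whenever doing so increases $N(U)$. By Equation 1, there are at most $w-1$ deletions. For the final set, put $m=N(U)$. Then $N(U\setminus\{j\})\le m$ for all $j\in U$.

Let $V=\mathbb C^{Z_U}$, and let $F(x_U)$ be the basis vector that corresponds to the class of $x_U$. The function $F(x_D,\cdot)$ depends only on the class of $x_D$, so $\rho(D)\le N(D)$. Lemma 1 therefore applies with $r=w$. Put $S=[n]\setminus T$. Then

$$|S|+d\le(w-1)+(m-1+w)\le 3w-2 .$$

By Equation 2, the pair $(x_S,a(x_T))$ determines $f(x)$.

*Step 2: components.* The algebra $R$ is a product of local algebras, one for each algebra homomorphism $\chi:R\to\mathbb C$. Define the *type* of $\chi$ to be the set $\{(j,b):\chi(a_j(b))\neq0\}$. For each type $C$ that occurs, let $\Pi_C\in R$ be the sum of the identity elements of the local factors of that type. Put $V_C=\Pi_CV$ and $d_C=\dim\Pi_CR$. Then

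$$V=\bigoplus_C V_C,\qquad \sum_C d_C=d .$$

On $V_C$, the map $a_j(b)$ is invertible if $(j,b)\in C$, and nilpotent otherwise.

Fix a type $C$. By Equation 3, each $j\in T$ has a state $o_j$ with $(j,o_j)\in C$. Let $o=(o_j)_{j\in T}$, and define maps on $V_C$ by

$$g_j(b)=a_j(b)\,a_j(o_j)^{-1},\qquad g(x_T)=\prod_{j\in T}g_j(x_j).$$

These maps belong to $\Pi_CR$. Let $M_C$ be the commutative monoid that they generate. On $V_C$ we have $a(x_T)=g(x_T)a(o)$. Hence the maps $g(x_T)$, taken over all types, determine $a(x_T)$. Also,

$$\Pi_CF(x_A,x_T)=g(x_T)\,\Pi_CF(x_A,o). \tag{6}$$

Let $Q=\{\Pi_CF(x_U):x_U\in X_U\}$ and $Q^*=Q\setminus\{0\}$. The set $Q$ has at most $m\le w$ elements, and $Q^*$ spans $V_C$.

*Step 3: $M_C$ maps $Q$ into itself.* Let $\hat V$ be a vector space with one formal basis vector $[q]$ for each $q\in Q^*$, and put $[0]=0$. The distinct values of $F$ form a basis of $V$. Hence there is a linear map $\pi:V\to\hat V$ with

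$$\pi F(x_U)=[\Pi_CF(x_U)],$$

and this map is onto.

Write $t(x_T)=\prod_{j\in T}t_{jx_j}$. Equations 2 and 3 give $u(x_A)=\sum_{x_T}t(x_T)F(x_A,x_T)$. By Equation 6,

$$\pi u(x_A)=\sum_{x_T}t(x_T)\,[\,g(x_T)\,q\,],\qquad\text{where } q=\Pi_CF(x_A,o).$$

The right side depends on $x_A$ only through $q$, and it vanishes when $q=0$. The vectors on the left span $\hat V$, which has dimension $|Q^*|$. Therefore $\Pi_CF(x_A,o)$ takes at least $|Q^*|$ nonzero values as $x_A$ varies. That is, every $q\in Q^*$ has the form $\Pi_CF(x_A,o)$.

For such a $q$, Equation 6 shows that $g_j(b)q=\Pi_CF(x_A,o')$, where $o'$ is $o$ with coordinate $j$ changed to $b$. Thus $g_j(b)q\in Q$.

*Step 4: proof of (a).* For $q\in Q^*$, the orbit $M_Cq$ lies in $Q$, so it has at most $w$ elements. Define a product on the orbit by $(gq)\cdot(g'q)=gg'q$. Commutativity of $M_C$ makes this product well defined, and the orbit becomes a commutative monoid with identity $q$. The maps $\varphi_j(b)=g_j(b)q$ define a gate on the causes in $T$, with output $g(x_T)q$.

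Only the zero element of $\Pi_CR$ annihilates all of $Q^*$. Choose points of $Q^*$ one at a time, each lowering the dimension of their common annihilator in $\Pi_CR$. After at most $d_C$ choices, the annihilator is zero, and the outputs of the corresponding gates determine $g(x_T)$. Summing over the types, we obtain at most $d$ gates.

*Step 5: $Q^*$ is a basis of $V_C$.* By Step 3, we can define commuting linear maps on $\hat V$ by $\hat g_j(b)[q]=[g_j(b)q]$. If $(j,b)\in C$, then $\hat g_j(b)$ permutes the basis. Otherwise it is nilpotent.

Fix $j\in T$. By Equation 3, the vectors

$$\xi=\prod_{i\in T\setminus\{j\}}a_i(x_i)\;u(x_A) \tag{7}$$

span $V$. For each of them, $a_j(b)\xi$ is the value of $F$ with cause $j$ in state $b$. Evaluating on these vectors, we obtain

$$\pi\,a_j(b)=\hat g_j(b)\,\pi\,a_j(o_j).$$

Multiply by $t_{jb}$ and sum over $b$. With $G_j=\sum_bt_{jb}\,\hat g_j(b)$, the result is $\pi=G_j\,\pi\,a_j(o_j)$. Since $\pi$ is onto, $G_j$ is invertible. Hence

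$$\pi\,a_j(b)=\hat g_j(b)\,G_j^{-1}\,\pi . \tag{8}$$

The maps $\hat g_j(b)$ and $G_j$ commute. Thus $\hat g_j(b)G_j^{-1}$ is invertible if $(j,b)\in C$, and nilpotent otherwise.

Let $C'\ne C$ be another type, and take a pair $(j,b)$ that lies in exactly one of the two. Of the maps $a_j(b)|_{V_{C'}}$ and $\hat g_j(b)G_j^{-1}$, one is invertible and the other is nilpotent. Iterating Equation 8 therefore gives $\pi V_{C'}=0$. It follows that $\pi$ maps $V_C$ onto $\hat V$, so $|Q^*|\le\dim V_C$. Since $Q^*$ spans $V_C$, it is a basis.

*Step 6: proof of (b).* By Steps 3 and 5, every element of $M_C$ is a matrix of zeros and ones in the basis $Q^*$. An affine subspace of dimension $k$ contains at most $2^k$ such matrices, because some $k$ entries determine the others. Since $M_C\subseteq\Pi_CR$, we get $|M_C|\le2^{d_C}$.

One type satisfies a better bound. Let $\lambda:V\to\mathbb C$ be the sum of the coordinates. For the vectors in Equation 7, $\lambda a_j(b)\xi=1$. Hence $\lambda a_j(b)$ does not depend on $b$, and by Equation 3 it is a nonzero multiple of $\lambda$. These multiples define a homomorphism $\chi$ whose type $C_0$ contains all pairs $(j,b)$. The elements of $M_{C_0}$ are then permutation matrices. They all have the same nonzero sum of entries, so they lie in an affine hyperplane of $\Pi_{C_0}R$. Thus $|M_{C_0}|\le2^{d_{C_0}-1}$.

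The monoid $\prod_CM_C$ therefore has at most $2^{d-1}$ elements. With the maps $g_j(b)$, it is the gate required in (b).

For the last statement, take $i\in S$. The function $f$ depends on $x_i$ only through its class in $Z_{\{i\}}$. Identify $Z_{\{i\}}$ with a cyclic group. The gate that ignores all other causes then reports this class and has at most $w$ states. $\square$

The gates can be broken into familiar pieces. A *counter* is a gate whose monoid is generated by one element $y$ and whose maps take values in $\{1,y\}$. It records how many causes are in designated states, exactly up to some threshold and modulo some period after that. Or and exclusive-or are counters with two states.

**Corollary 1** *If $f$ is fully decomposable with $w$ states, then $f$ is a function of at most $(3w-2)(w-1)$ counters, each with at most $w$ states.*

**Proof:** The output of a gate is $\prod_{y\ne1}y^{n_y}$, where $n_y$ is the number of causes with $\varphi_i(x_i)=y$. Each factor is the output of a counter in the submonoid generated by $y$. $\square$

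Theorem 1 also limits what must be assessed. Each state of a cause outside $S$ is described by one element of the monoid in (b), and hence by $w-1$ bits. The function that reads the gates may have a large table, but its size is bounded in terms of $w$ alone.

## 5 Separating the Classes of Causal Interaction

Let $G(w)$ be the least number such that every function that is fully decomposable with $w$ states is a function of the output of one gate with at most $G(w)$ states.

### 5.1 The Size of a Single Gate

For the lower bound, we allow a more generous model. In a *noisy gate*, cause $i$ contributes a random element of $M$. The law of this element depends on $i$ and $x_i$, and different causes contribute independently.

**Theorem 2** *For $w\ge2$,*

$$2^{w-1}\le G(w)\le w\,8^{w-1}.$$

*Moreover, for every $s\ge0$ and $\varepsilon<1/2$, there is a Boolean function $f$ of binary causes, fully decomposable with $w$ states, that has the following property. Suppose that $f$ can be recovered from at most $s$ fixed causes and the output of a noisy gate, with error probability at most $\varepsilon$ on every input. Then the gate has at least $2^{w-1}$ states.*

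**Proof:** For the upper bound, take $S$ and $d$ from Theorem 1. Let $M_S$ consist of an absorbing element and the pairs $(B,z)$ with $B\subseteq S$ and $z\in Z_B$. Multiply two pairs with disjoint sets by taking the union of the sets and combining the classes. Let every other product be the absorbing element. This is a commutative monoid with at most $(2^{|S|}-1)w+2\le w2^{|S|}$ elements, and it gives a gate that reports the class of $x_S$. Its product with the gate in Theorem 1(b) has at most $w2^{|S|+d-1}\le w8^{w-1}$ states.

For the lower bound, take $w-1$ blocks of $L$ binary causes. Let $f_L(x)=1$ if one block consists entirely of ones and all the others consist entirely of zeros, and let $f_L(x)=0$ otherwise. Only $w-1$ inputs have value 1, and all assignments to a set $A$ that extend to none of them are equivalent. Thus Equation 1 holds.

Suppose that, for infinitely many $L$, the function $f_L$ can be recovered as in the statement by a gate with fewer than $2^{w-1}$ states. Passing to a subsequence, we may assume that the monoid $M$ is the same for all these $L$. The laws on $M$ form a compact commutative monoid $\mathcal P$ under convolution, which we write as multiplication. We measure distance by total variation, which convolution does not increase.

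Each cause has a pair of laws, for its states 0 and 1. Cover $\mathcal P^2$ by at most $\sqrt L$ balls whose radii tend to zero as $L$ grows. For each block, choose a ball that contains the pairs of the most causes. Pass to a subsequence along which the chosen centers converge. For each block $k$, we obtain a pair $(\alpha_k,\beta_k)$ with the following property. Given $\ell$ and $\eta>0$, for all large $L$, block $k$ has $2\ell$ causes, none among the $s$ fixed causes, whose pairs are within $\eta$ of $(\alpha_k,\beta_k)$.

In a compact monoid, the closure of the positive powers of an element contains an idempotent. Apply this fact in $\mathcal P^{2(w-1)}$. We obtain idempotent laws $\bar\alpha_k$ and $\bar\beta_k$ that are approximated arbitrarily well by $\alpha_k^\ell$ and $\beta_k^\ell$, with one $\ell\ge1$ for all $k$. Put

$$\nu_k=\bar\beta_k\prod_{l\ne k}\bar\alpha_l .$$

We claim that $\bar\alpha_k\nu_k\ne\nu_k$. Select $2\ell$ causes in every block as above. Take the input of value 1 whose ones fill block $k$, and obtain a second input by changing $\ell$ selected causes of that block to 0. The second input has value 0, and the two inputs agree on the fixed causes. The laws of the two gate outputs are therefore at distance at least $1-2\varepsilon$.

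The unselected causes contribute a common factor to these laws. By choosing $\ell$, then $\eta$, and then $L$, we make the contributions of the selected causes arbitrarily close to $\nu_k$ and $\bar\alpha_k\nu_k$, respectively. The claim follows.

An idempotent law on a finite commutative monoid is uniform on a group (Glicksberg, 1959). To see this, note that its support is a semigroup. The minimal ideal of that semigroup is a group, and a long product of samples lies in this ideal with probability tending to 1. By idempotence, the support is this group. The idempotence equation at a point of greatest mass then shows that the law is uniform. In particular, $y\bar\alpha_k=\bar\alpha_k$ for all $y$ in the support of $\bar\alpha_k$.

By the claim, that support contains an element $y_k$ with $y_k\nu_k\ne\nu_k$. For $l\ne k$, we have $y_k\nu_l=\nu_l$, because $\bar\alpha_k$ is a factor of $\nu_l$. Hence, for any set $J$ of blocks, the element $\prod_{k\in J}y_k$ fixes $\nu_l$ if and only if $l\notin J$. These $2^{w-1}$ elements of $M$ are distinct, which is a contradiction. $\square$

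Thus the bound $2^{w-1}$ implied by Theorem 1(b) cannot be lowered for any $w\ge2$. The number of gates in Theorem 1 is also optimal up to a factor $O(\log w)$. Indeed, $p$ gates with at most $w$ states each form one gate with at most $w^p$ states, so some functions need $p\ge(w-1)/\log_2w$.

### 5.2 A Separation with Few Causes

The preceding proof uses very large blocks. A superpolynomial gap already occurs when $n$ is comparable to $w$.

**Theorem 3** *For every $k\ge1$, there is a function of $k(k+1)$ binary causes that is fully decomposable with $(k+1)^2+1$ states, but is not a function of the output of any gate with fewer than $2^k$ states.*

**Proof:** Take $k$ blocks of $k+1$ causes. If exactly one block contains a 1, let $f$ be the position of the first 0 in that block, or $k+2$ if the block has no 0. Otherwise, let $f=0$.

Consider the assignments to a set $A$. One of them is all zero, and those with ones in several blocks are equivalent to each other. The class of any other assignment is determined by its nonzero block and by the first 0, if any, that it assigns in that block. Hence $N(A)\le k(k+2)+2=(k+1)^2+1$.

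Suppose that a gate with fewer than $2^k$ states determines $f$. For a partial assignment $y$, write $\varphi(y)$ for the product of its contributions. Let $c_l$ be the contribution of block $l$ when it is all zero. Two distinct sets $J$ and $J'$ of blocks have the same product of the $c_l$. We may assume that some $l$ lies in $J\setminus J'$. Then $c_l$ divides the product over $J'$, and so it divides $z=\prod_{l'\ne l}c_{l'}$.

Among the $2^k$ assignments to block $l$ that end in 1, there are $y\ne y'$ with $\varphi(y)=\varphi(y')$. Let $W$ be the set of their common zeros. Obtain $\tilde y$ and $\tilde y'$ by changing the causes in $W$ to 1. The element $\varphi(0_W)$ divides $c_l$, so $z=z'\varphi(0_W)$ for some $z'$. Therefore

$$z\,\varphi(\tilde y)=z'\varphi(1_W)\varphi(y)=z'\varphi(1_W)\varphi(y')=z\,\varphi(\tilde y').$$

When the other blocks are zero, the gate thus gives the same output for $\tilde y$ and $\tilde y'$. Both assignments contain a 1, and their sets of zeros are disjoint and not both empty. Hence they give different values of $f$, which is a contradiction. $\square$

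## 6 Full Decomposability and Communication

The number $\lceil\log_2N(A)\rceil$ is the length of the message that a party holding $x_A$ must send so that a party holding the other causes can evaluate $f$. Szegedy's theorem allows messages in both directions. Lemma 1 handles this case through the rank of the matrices $\big(f(x_A,y)\big)_{x_A,\,y}$.

**Theorem 4** *Let $f$ take values in $\mathbb F_2$, and suppose that for every $A$ this matrix has rank at most $r\ge1$ over $\mathbb F_2$. Then $f$ is a function of the output of one gate with at most $2^{4r-2}$ states.*

**Proof:** We may assume that $f\ne0$. Starting from $U=[n]$, delete a cause whenever doing so increases the rank for $U$. There are at most $r-1$ deletions. Let $K$ be the algebraic closure of $\mathbb F_2$, let $F(x_U)=f(x_U,\cdot)$, and let $V$ be the $K$-span of these functions. Ranks do not change under field extension, so Lemma 1 applies. With $S=[n]\setminus T$, we have $|S|+d\le3r-2$.

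Choose bases of $V$ and of the spaces $V_j$ from their defining vectors. The matrices $L_j(b)$ then have entries in $\mathbb F_2$. Let $\Phi$ denote the squaring of all entries of a vector or matrix. For $j\in T$, put

$$c_j=L_j(\Phi t_j)\,L_j(t_j)^{-1}=\sum_bt_{jb}^2\,a_j(b).$$

This is an invertible element of $R$. Equation 4 gives $\Phi(a_j(b))=a_j(b)c_j^{-1}$. Thus $R$ is stable under $\Phi$. Its group of units is a Zariski-open subset of $R$, and so it is a connected algebraic group defined over $\mathbb F_2$.

Lang (1956) proved that, on such a group, the map $y\mapsto y^{-1}\Phi(y)$ is onto. Choose a unit $y_j$ with $\Phi(y_j)=c_jy_j$. Then every $a_j(b)y_j$ is fixed by $\Phi$. The fixed elements of $R$ form a commutative $\mathbb F_2$-algebra with at most $2^d$ elements. Its multiplicative monoid, with the maps $b\mapsto a_j(b)y_j$, is a gate whose output determines $a(x_T)$.

Since $N(B)\le2^r$ for all $B$, the monoid $M_S$ from the proof of Theorem 2 has at most $2^{r+|S|}$ elements. The product of the two gates determines $f$, and it has at most $2^{r+|S|+d}\le2^{4r-2}$ states. $\square$

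A deterministic protocol of $k$ bits, whose transcript determines the answer, divides the matrix into at most $2^k$ constant rectangles. If every partition of the causes has such a protocol, then $r\le2^k$, and a gate with $2^{4\cdot2^k}$ states suffices. Conversely, for $k\ge2$, the function in Theorem 2 with $w=2^{k-1}$ has such protocols and needs $2^{2^{k-1}-1}$ states. The worst-case size in Szegedy's theorem is therefore $2^{\Theta(2^k)}$.

## 7 Conclusions

We have shown that a deterministic interaction among finite-state causes that can be evaluated with $w$ states in every order is a function of $O(w)$ commutative and associative operators of that same size. In this sense, the operators used in practice, together with modular and saturating counts, account for all fully decomposable interactions. Merging the operators into one costs $2^{\Theta(w)}$ states in the worst case, and exactly $2^{w-1}$ once $3w-3$ causes may be set aside. Two gaps remain: the base of the exponential in $G(w)$ lies between 2 and 8, and the number of gates in Theorem 1 is determined only up to a logarithmic factor.

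## References

[Curto and Fialkow, 1996] Curto, R. and Fialkow, L. (1996). Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society*, 119(568).

[Draisma and Kuttler, 2014] Draisma, J. and Kuttler, J. (2014). Bounded-rank tensors are defined in bounded degree. *Duke Mathematical Journal*, 163:35–63. arXiv:1103.5336.

[Feldman et al., 2010] Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. (2010). On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 6(4). Earlier version: arXiv:cs/0611108.

[Glicksberg, 1959] Glicksberg, I. (1959). Convolution semigroups of measures. *Pacific Journal of Mathematics*, 9:51–67.

[Heckerman, 1993] Heckerman, D. (1993). Causal independence for knowledge acquisition and inference. In *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.1468.

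[Heckerman and Breese, 1994] Heckerman, D. and Breese, J. (1994). A new look at causal independence. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.6814.

[Lang, 1956] Lang, S. (1956). Algebraic groups over finite fields. *American Journal of Mathematics*, 78:555–563.

[Ramya and Tengse, 2022] Ramya, C. and Tengse, A. (2022). On finer separations between subclasses of read-once oblivious ABPs. In *Proceedings of the 39th Symposium on Theoretical Aspects of Computer Science*.

[Szegedy, 1993] Szegedy, M. (1993). Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC. *Journal of Computer and System Sciences*, 47:405–423.

[Zhang and Poole, 1996] Zhang, N. L. and Poole, D. (1996). Exploiting causal independence in Bayesian network inference. *Journal of Artificial Intelligence Research*, 5:301–328. arXiv:cs/9612101.
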